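# The Failure Exponent of In-place Majority Bit-flipping on Tested QC-LDPC Codes of Growing Column Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of the decoding failure rate (DFR) of multi-iteration bit flipping on quasi-cyclic codes usually rest on independence assumptions. We remove them for the randomized in-place decoder with the majority threshold and at least two iterations. Consider codes of large length $n$, with a fixed number of circulant blocks of prime size $p$, and odd column weight $v$ with $(\ln n)^{40}\le v\le\sqrt p/(\ln n)^5$. We give a quasi-linear time test that accepts almost all keys. On uniform errors of weight $t$, every accepted key has
$$\mathrm{DFR}=(t/n)^{v/2}\,e^{O(v\ln\ln n)}\qquad\text{for}\qquad\Big(\tfrac12+\tfrac2{\ln n}\Big)v\le t\le\frac p{4v}(\ln v-40\ln\ln n).$$
The same holds when the errors are processed last, which is the worst case in the model of Santini et al. We also bound the DFR under the truly worst order. For almost all keys with $p^{\Omega(1)}\le v\le p^{1/9}$ and constant $vt/p$, that order replaces the exponent $v/2$ by $\max\{0,1-e^{vt/p}/2\}\,v$. For $v=\Theta(\sqrt n)$ we obtain only a weaker upper bound. All results are asymptotic.

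## 1 Introduction

Quasi-cyclic (QC) codes with low- or moderate-density parity-check matrices (LDPC/MDPC) give McEliece-type cryptosystems with short keys. Decryption runs a variant of Gallager's bit-flipping decoder [8], which occasionally fails. Failures leak the secret key [9], and chosen-ciphertext security proofs need a DFR far too small to be simulated [10]. Since some keys fail much more often than others [14], one wants a bound for the key in hand. Below, $n$ is the length, $v$ and $w$ are the column and row weights, $t$ is the error weight, and $\mu=wt/n$ is the mean number of errors in a parity check.

Santini, Barenghi, Pelosi, Baldi and Chiaraluce [12] introduced the Randomized In-Place (RIP) decoder for this purpose. They assume that its decisions are independent, with probabilities governed by the current number of errors. In that model they show that processing the errors last is the worst order, and they derive a worst-case DFR and a code-specific bound. Later estimates for two and three parallel iterations [2, 3] and for the BF-Max decoder [5] are also based on statistical models.

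Less has been proved without a model. Tillich [16] showed that one parallel iteration corrects $\lfloor v/(2s)\rfloor$ errors if any two columns share at most $s$ checks; his two-iteration bound assumes independence. Santini, Battaglioni, Baldi and Chiaraluce [13] gave an unconditional code-specific bound for one parallel iteration. It compares the flipping threshold with a sum whose mean is about $\mu v$, so it is useful only for $\mu<1/2$. For constant $\mu$ and codes without 4-cycles it is no smaller than $e^{-O(v)}$.

The error floor of QC codes is attributed to *near-codewords*, which are words of weight $v$ whose syndrome has weight $v$ [7, 17]. Markov models [4] and simulations support this view. In [6], approximate counter values are used to explain why an overlap larger than $v/2$ with a near-codeword misleads the decoder. We know of no published proof that all other causes of failure together leave the exponent unchanged.

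**Contributions.** We analyze the RIP decoder on a given code, with the majority threshold and two or more iterations, and with no statistical assumption. Let $\ell=\ln n$, let $p$ be the circulant size, and suppose $\mu\le\frac14\ln v-10\ln\ell$.

- For $v\le\sqrt p/\ell^5$, we give a fast test that almost all keys pass. An accepted key corrects every error of weight up to $(\frac12-\frac2\ell)v$. From weight $(\frac12+\frac2\ell)v$ on, its DFR is $(t/n)^{v/2}e^{O(v\ln\ell)}$, both for the random order and for the errors-last order (Theorem 1). Up to the last factor, this is the probability that the error covers half of a near-codeword. For $v=p^{\Omega(1)}$ and constant $\mu$ it equals $e^{-(1/2+o(1))v\ln v}$.
- For the same keys we bound the DFR when the order is an arbitrary function of the key and the error (Theorem 1(iii)). For almost all keys with $p^{\Omega(1)}\le v\le p^{1/9}$ and constant $\mu$, this bound has the right exponent (Theorem 3). So the errors-last order need not be the worst on a fixed code.
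- The upper bound extends, with a smaller exponent, to regular matrices with a spectral gap and small column intersections (Theorem 2). For $v=\Theta(\sqrt n)$ it certifies a DFR of at most $\exp(-\Omega(\sqrt n/\ell^9))$ for up to $\Theta(\sqrt n\ln n)$ errors.

As in [16], we show that the first iteration leaves few errors and the second removes them. The new step is Lemma 5: once a small set of influential positions is exposed, the rest of the error merely rescales the decision statistics, on average over a prescribed set of positions.

## 2 Preliminaries

Fix $n_0\ge2$. Let $p$ be prime, $n=n_0p$, $v$ odd, $w=n_0v$ and $\ell=\ln n$. All statements are for sufficiently large $n$. Implied constants depend only on $n_0$ and on constants fixed in the statement.

A *key* consists of $v$-subsets $A_0,\dots,A_{n_0-1}$ of $\mathbb Z_p$. Its parity-check matrix $\mathbf H$ has rows indexed by $\mathbb Z_p$ and columns, or *positions*, indexed by pairs $(i,z)$. Column $(i,z)$ has support $z+A_i$, so $\mathbf H$ is $(v,w)$-regular. Write $R_c$ for the support of row $c$ and $C_x$ for the support of column $x$. As in [12, 13], let $\gamma_{xy}=|C_x\cap C_y|$ for $x\ne y$ and $\gamma_{xx}=0$. For sets of positions, put
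$$\Gamma(F,U)=\sum_{f\in F}\sum_{x\in U}\gamma_{fx}.$$
Let $\sigma$ be the operator norm of the real matrix $\tilde{\mathbf H}=\mathbf H-\frac wn\mathbf J$, where $\mathbf J$ is an all-ones matrix. The rows and columns of $\tilde{\mathbf H}$ sum to zero.

The set $\nu=\{(0,a):a\in A_0\}$ is a near-codeword. Indeed, for $a\ne a'$ the contributions of $(0,a)$ and $(0,a')$ to row $a+a'$ cancel, and only the $v$ rows $2a$ remain.

The error support $E$ is a uniform $t$-subset of the positions, with $t\ge1$, and $\mu=wt/n$. We use two conditions on the parameters:
$$4\mu\le\ln v-40\ln\ell,\tag{1}$$
$$\ell^{40}\le v\le\sqrt p/\ell^5.\tag{2}$$
Call $\rho\ge0$ *admissible* if $4w\rho\le\ln v-40\ln\ell$. In that case, with $\epsilon=(1-2\rho)^w$,
$$v\ge\ell^{40},\qquad w\rho\le\ell/4,\qquad\rho\le\ell^{-39},\qquad\epsilon^2v\ge\ell^{40}/2.\tag{3}$$

Besides the inequalities of Hoeffding and Bernstein, we use two standard facts.

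- *Binomial tail.* A binomial variable of mean at most $\bar z$ is at least $a>0$ with probability at most $(e\bar z/a)^a$.
- *Transfer.* If each of $N\le n$ elements is selected independently with probability $j/N$, then $j$ is a most likely number of selected elements. Hence any event is at most $n+1$ times as likely for a uniform $j$-subset as in this independent model.

## 3 The Randomized In-place Decoder on a Given Code

The decoder starts from the estimate $\hat{\mathbf e}=\mathbf 0$ and performs $\mathtt{itermax}\ge2$ iterations. An iteration visits every position once. If more than $v/2$ checks of the visited position are unsatisfied, its estimate is flipped and the syndrome is updated at once. Nothing is flipped after the syndrome becomes null, so early termination can be ignored.

Let $D$ be the current set of *discrepancies*, where the estimate differs from the error. Initially $D=E$, and decoding fails if $D\neq\emptyset$ at the end. We consider three failure rates.

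- For $\mathrm{DFR}$, each iteration uses a uniformly random order.
- For $\mathrm{DFR}^*$, each order is uniform among those that put the current discrepancies last. This is the class $\mathcal P_n^*$ of [12].
- $\mathrm{DFR}^{\max}$ is the probability over $E$ that some choice of orders causes a failure.

The *margin* of a position $f$ is
$$M_f(D)=\sum_{c\in C_f}(-1)^{|(R_c\cap D)\setminus\{f\}|}.$$
It is odd. The number of unsatisfied checks of $f$ is $(v+M_f(D))/2$ if $f\in D$, and $(v-M_f(D))/2$ otherwise. In both cases, **$f$ is a discrepancy after its visit if and only if $M_f(D)<0$.** Moreover,
$$M_f(\emptyset)=v,\qquad|M_f(D)-M_f(D')|\le2\Gamma(\{f\},D\triangle D').\tag{4}$$

### 3.1 Testing a Key

A key is *accepted* if it satisfies the following four conditions.

- **(C1)** $\gamma_{xy}\le\ell$ for all $x,y$.
- **(C2)** $\sigma^2\le\ell^2w$.
- **(C3)** Put $g_{ij}(d)=\gamma(\gamma-1)$ with $\gamma=\gamma_{(i,0),(j,d)}$. Then $|\sum_dg_{ij}(d)\chi(d)|\le v/\ell^3$ for all $i,j$ and every nontrivial additive character $\chi$ of $\mathbb Z_p$.
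- **(C4)** $\Gamma(\{f\},\nu)$ is at most $v/\ell^3$ for $f\notin\nu$, and at most $v-1+v/\ell^3$ for $f\in\nu$.

Since $\sigma^2=\max_{\chi\ne1}\sum_i|\sum_{a\in A_i}\chi(a)|^2$, the test takes $O(n_0^2)$ Fourier transforms of length $p$.

**Lemma 1.** *Under (2), a uniform key is accepted with probability $1-o(1)$. If $v=O(\sqrt p)$, it satisfies (C1) and (C2) with probability $1-o(1)$.*

*Proof.* See Appendix A.

Part (b) of the next lemma uses the syndrome-weight argument of Sipser and Spielman [15].

**Lemma 2.** *Assume (C1) and $v\ge\ell^{40}$. The following hold for all orders.*

*(a) An iteration that starts with $|D|\le2v/\ell^2$ ends with $D=\emptyset$.*

*(b) If $|D\triangle\nu|\le2v/\ell^2$ at some time, then $D$ is nonempty at all later times.*

*Proof.* (a) By (4), $M_f(D')\ge v-4v/\ell>0$ for all $f$ and all $D'\subseteq D$.

(b) At that time $|D|>j:=\lfloor v/(2\ell)\rfloor$, and the syndrome has weight at most $v+2v^2/\ell^2$. Every flip lowers this weight and changes $|D|$ by one. A set of size $j$ has syndrome weight at least $jv-j^2\ell\ge jv/2>v+2v^2/\ell^2$. So $|D|$ never reaches $j$. ∎

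### 3.2 Bounding the Margins of Many Positions

In this subsection, except in Lemma 3(c), $\mathbf H$ is any $(v,w)$-regular $p\times n$ matrix satisfying (C1) and (C2). Let $F$ be a set of $m$ positions, where
$$1\le m\le\min\Big\{\frac{2v}{\ell^2},\frac{2n}{w\ell^{12}}\Big\}.\tag{5}$$
Under (2), the choice $m=\lceil v/\ell^2\rceil$ satisfies (5). The positions with a large influence on $F$ form the set
$$X_F=\Big\{x:\sum_{f\in F}|C_f\cap C_x|>v/\ell^{11}\Big\}\supseteq F.$$
We need three instances of the expander mixing argument [1].

**Lemma 3.**

*(a) If $O$ is a set of positions and $q\ge2w|O|/n$ is positive, then at most $4\ell^2w|O|/q^2$ rows have $|R_c\cap O|>q$.*

*(b) $|X_F|\le m\ell^{27}$.*

*(c) For an accepted key, if (2) holds, $m=\lceil v/\ell^2\rceil$ and $|U|\le v$, then $\Gamma(F,U)\le m|U|+O(mv/\ell^2)$.*

*Proof.* (a) Each such row contributes at least $q^2/4$ to $\|\tilde{\mathbf H}\mathbf 1_O\|^2\le\sigma^2|O|$.

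(b) We have $\mathbf H^\top\mathbf H=\tilde{\mathbf H}^\top\tilde{\mathbf H}+\frac{vw}n\mathbf J$, and $vwm/n\le v/(2\ell^{11})$ by (5). So each $x\in X_F$ contributes at least $v^2/(4\ell^{22})$ to $\|\tilde{\mathbf H}^\top\tilde{\mathbf H}\mathbf 1_F\|^2\le\sigma^4m$. Hence $|X_F|\le4n_0^2m\ell^{26}$.

(c) Use $\gamma\le1+\gamma(\gamma-1)$. Each circulant block of the matrix $(\gamma_{xy}(\gamma_{xy}-1))$ has mean entry at most $\ell v^2/p\le\ell^{-9}$. After its mean is subtracted, the block has norm at most $v/\ell^3$ by (C3). Therefore
$$\Gamma(F,U)\le(1+\ell^{-9})m|U|+n_0v\ell^{-3}\sqrt{m|U|},$$
and $\sqrt{m|U|}\le m\ell$. ∎

Call a set $T$ of positions *balanced* if fewer than $\ell^{11}$ rows have $\big||R_c\cap T|-w|T|/n\big|>w/\ell^3$. An order is balanced if all its final segments are.

**Lemma 4.** *If $v\ge\ell^{40}$, a uniform order is balanced except with probability $n^{-w}$.*

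*Proof.* Let $j=\lceil\ell^{11}\rceil$. If $T$ is not balanced, some $\mathbf y\in\{0,\pm1\}^p$ with $j$ nonzero entries has $\langle\tilde{\mathbf H}^\top\mathbf y,\mathbf 1_T\rangle>jw/\ell^3$. The vector $\tilde{\mathbf H}^\top\mathbf y$ has zero sum and squared norm at most $\ell^2wj$. By Hoeffding's inequality and transfer, a uniform set of given size has this property with probability at most $(n+1)e^{-2jw/\ell^8}$. Sum over at most $(2p)^j$ vectors and $n$ segments. ∎

For $\omega\in\{-1,0\}$, and with $0^0=1$, define
$$M_f^\omega(D)=\sum_{c\in C_f}\omega^{|(R_c\cap D)\setminus\{f\}|}.$$
For $\omega=-1$ this is the margin. For $\omega=0$ it counts the checks of $f$ that avoid $D\setminus\{f\}$.

**Lemma 5.** *Let $X\supseteq X_F$ with $|X|\le2m\ell^{27}$. For each $f\in F$ fix a sign $\tau_f$, a set $W_f\subseteq X$ and a balanced set $T_f$. Let $E'$ contain each position outside $X$ independently with an admissible probability $\rho$. Put $\theta=1-(1-\omega)\rho$ and $\theta_f=\theta^{w|T_f|/n}$. Then, except with probability $n^{-2m\ell^2}$,*
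$$\bigg|\sum_{f\in F}\tau_f\bigg(\frac{M_f^\omega\big(W_f\cup(E'\cap T_f)\big)}{\theta_f}-M_f^\omega(W_f)\bigg)\bigg|\le\frac{4mv}{\ell^2}.$$

*Proof.* See Appendix B.

## 4 Determining the DFR of the RIP Decoder

**Theorem 1.** *Assume (1) and (2). For every accepted key and every $\mathtt{itermax}\ge2$, the following hold.*

*(i) If $t\le(\frac12-\frac2\ell)v$, then $\mathrm{DFR}^{\max}=0$.*

*(ii) If $t\ge(\frac12+\frac2\ell)v$, then*
$$e^{-3v}\Big(\frac tn\Big)^{v/2}\le\mathrm{DFR},\ \mathrm{DFR}^*\le\ell^{14v}\Big(\frac tn\Big)^{v/2}.$$

*(iii) $\mathrm{DFR}^{\max}\le\ell^{14v}(t/n)^{(1-e^\mu/2)v}$.*

By (3), $n/t\ge v/\ell$. So if $\ln v/\ln\ell\to\infty$, part (ii) reads $(t/n)^{(1/2+o(1))v}$. If in addition $\mu\to0$, the same estimate holds for $\mathrm{DFR}^{\max}$.

We treat $\mathrm{DFR}$ and $\mathrm{DFR}^*$ together. Draw a uniform order $\pi$ independently of $E$. For $\mathrm{DFR}$, the first iteration uses $\pi$. For $\mathrm{DFR}^*$, it uses $\pi$ with the elements of $E$ moved to the end in their relative order.

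Let $T_f$ be the set of positions after $f$ in $\pi$, with one exception: for $\mathrm{DFR}^*$ and $f\notin E$, let $T_f$ be the set of all positions. In every case, the errors visited after $f$ form the set $E\cap T_f$. For fixed $\pi$ and any set $X$, the set $E\cap X$ determines both the visiting order within $X$ and the sets $T_f$ for $f\in X$.

Write $D_1$ for the discrepancy set after the first iteration.

### 4.1 Deriving the Upper Bound

**Theorem 2.** *Let $\mathbf H$ be a $(v,w)$-regular $p\times n$ matrix, not necessarily quasi-cyclic, that satisfies (C1) and (C2). Assume (1). Let $m,u$ be integers such that (5) holds and $m\ell^2/3\le u\le m\ell^2$. Suppose that*
$$\Gamma(F,U)\le\big(\tfrac12-\tfrac1\ell\big)mv\quad\text{whenever }|F|=m\text{ and }|U|\le u+m.\tag{6}$$
*Then $\mathrm{DFR}$ and $\mathrm{DFR}^*$ are at most $(\ell^{26}t/n)^u$. If $t\le u$, then $\mathrm{DFR}^{\max}=0$.*

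*Proof.* By Lemma 2(a), failure implies $|D_1|\ge m$. Let $F$ consist of the first $m$ visited elements of $D_1$. When $f\in F$ is visited, its margin is negative and $D\subseteq E\cup F$. If $t\le u$, then (4) and (6) show that these $m$ margins have a positive sum. This contradiction proves the last claim.

For the first claim, fix a balanced $\pi$ and use the independent model with $\rho=t/n$. Fix a candidate $F$, put $X=X_F$, and expose $U=E\cap X$. By Lemma 3(b) and the binomial tail,
$$\Pr(|U|\ge u)\le(em\ell^{27}\rho/u)^u\le(9\ell^{25}\rho)^u.$$

Condition on a value of $U$ with $|U|<u$, and let
$$W_f=\{x\in F:x\text{ is visited before }f\}\cup(U\cap T_f).$$
The sets $W_f$ and $T_f$ are now fixed. Since $W_f\subseteq F\cup U$, (4) and (6) give $\sum_fM_f(W_f)\ge2mv/\ell$.

If the candidate $F$ is the actual one, the margin of $f\in F$ at its visit is exactly $M_f(W_f\cup(E'\cap T_f))$, where $E'=E\setminus X$. All these margins are negative, so the inequality of Lemma 5 fails for $\omega=-1$ and $\tau_f=1$. This has probability at most $n^{-2m\ell^2}\le\rho^u$.

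Summing over $F$, and using transfer and Lemma 4, we bound the failure rate by
$$n^{-w}+2(n+1)n^m(9\ell^{25}\rho)^u.$$
This is at most $(\ell^{26}\rho)^u$, because $u\le2v\le w$ and $3(n+1)n^m\le n^{3m}\le e^{9u/\ell}$. ∎

*Proof of Theorem 1(i) and of the upper bound in (ii).* Take $m=\lceil v/\ell^2\rceil$ and $u=\lfloor(\frac12-\frac2\ell)v\rfloor$. Lemma 3(c) gives (6), so Theorem 2 applies. Finally,
$$(\ell^{26}t/n)^u\le\ell^{13v}e^{2v+\ell}(t/n)^{v/2}.\qquad∎$$

**Corollary 1.** *Let $v=\Theta(\sqrt n)$ and assume (1). Every key satisfying (C1) and (C2), and hence almost every key, has $\mathrm{DFR},\mathrm{DFR}^*\le\exp(-\Omega(\sqrt n/\ell^9))$.*

*Proof.* Take $m=\lfloor n/(w\ell^{12})\rfloor$ and $u=\lfloor m\ell^2\rfloor=\Theta(\sqrt n/\ell^{10})$. By (C1), $\Gamma(F,U)\le\ell m(u+m)=O(mv/\ell^9)$, which gives (6). By (3), $\ell^{26}t/n\le n^{-1/3}$. ∎

### 4.2 Deriving the Lower Bound

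*Proof of the lower bound in Theorem 1(ii).* We first bound the margins for sets $W\subseteq\nu$. If $f=(0,a)\in\nu$, every other $(0,a')\in\nu$ lies on the check $a+a'$ of $f$. These $v-1$ checks are distinct, and by (C4) at most $v/\ell^3$ of them contain a third element of $\nu$. Together with (4) and (C4) for $f\notin\nu$, this gives
$$M_f(W)\le v-2|W|+2+\frac{2v}{\ell^3}\quad(f\in\nu),\qquad M_f(W)\ge v-\frac{2v}{\ell^3}\quad(f\notin\nu).\tag{7}$$

Let $m=\lceil v/\ell^2\rceil$, and fix $U_0\subseteq\nu$ of size $u_0=\lceil(\frac12+\frac2\ell)v\rceil\le t$. Since $t(t-1)\cdots(t-u_0+1)\ge(t!)^{u_0/t}\ge(t/e)^{u_0}$,
$$\Pr(U_0\subseteq E)\ge\big(t/(en)\big)^{u_0}.\tag{8}$$
The right side is at least $2e^{-3v}(t/n)^{v/2}$. By Lemma 2(b), it suffices to show that, given $U_0\subseteq E$, we have $|D_1\triangle\nu|<m$ with probability $1-o(1)$.

Fix a balanced $\pi$. Let the positions outside $U_0$ be in error independently, with the admissible probability $\rho=(t-u_0)/(n-u_0)$. If $|D_1\triangle\nu|\ge m$, let $F$ consist of the first $m$ visited elements of $D_1\triangle\nu$. Put $\tau_f=-1$ for $f\in\nu$ and $\tau_f=1$ otherwise. Then $\tau_fM_f(D)<0$ at the visit of each $f\in F$.

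Fix a candidate $F$, put $X=X_F\cup\nu$, and expose $U=E\cap X$. We have $|X|\le2m\ell^{27}$, so by (3)
$$\Pr(|U\setminus\nu|\ge m\ell)\le(2e\ell^{26}\rho)^{m\ell}\le n^{-4m}.$$
Condition on a value of $U$ with $|U\setminus\nu|<m\ell$, and let
$$W_f=\{x\in\nu\triangle F:x\text{ is visited before }f\}\cup(U\cap T_f).$$
If $F$ is the actual set, the margin of $f$ at its visit is again $M_f(W_f\cup(E'\cap T_f))$, with $E'=E\setminus X$.

Every element of $U_0\setminus F$ belongs to $W_f$, whether it is visited before or after $f$. Hence (7) gives $\tau_fM_f(W_f\cap\nu)\ge4v/\ell-O(v/\ell^2)$ for all $f\in F$. Also $W_f\setminus\nu\subseteq F\cup(U\setminus\nu)$, a set of size at most $v/\ell+O(v/\ell^2)$. By (4) and Lemma 3(c),
$$\sum_{f\in F}\tau_fM_f(W_f)\ge\frac{4mv}\ell-\frac{2mv}\ell-O\Big(\frac{mv}{\ell^2}\Big)>\frac{4mv}{\ell^2}.$$
So $F$ can be the actual set only if the inequality of Lemma 5 fails. Altogether, given $U_0\subseteq E$, the probability of $|D_1\triangle\nu|\ge m$ is at most
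$$n^{-w}+(n+1)n^m\big(n^{-4m}+n^{-2m\ell^2}\big)=o(1).\qquad∎$$

### 4.3 Analyzing Arbitrary Orders

*Proof of Theorem 1(iii).* Let $\beta=1-e^\mu/2$ and $\rho=t/n$. If $\beta\le1/\ell$, the bound exceeds one. Otherwise put $m=\lceil v/\ell^2\rceil$ and $u=\lceil(\beta-1/\ell)v\rceil\le v/2$.

Suppose some choice of orders fails. By Lemma 2(a), $|D_1|\ge m$; let $F$ consist of the first $m$ visited elements of $D_1$. When $f\in F$ is visited, $D\subseteq E\cup F$. Every check of $f$ that avoids $(E\cup F)\setminus\{f\}$ contributes $+1$ to its margin, which is negative. Hence
$$\sum_{f\in F}M_f^0(E\cup F)<mv/2.\tag{9}$$
This event does not involve the order.

Fix $F$, use the independent model, and expose $U=E\cap X_F$. We have $|X_F|\le K:=2v\ell^{25}$, and $(eK/u)^u$ increases with $u$ for $u\le K$. Thus
$$\Pr(|U|\ge u)\le(4e\ell^{25})^{v/2}\rho^u\le\ell^{13v}\rho^u.$$
If $|U|<u$, Lemma 3(c) gives
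$$\sum_{f\in F}M_f^0(F\cup U)\ge mv-\Gamma(F,F\cup U)\ge mv\Big(\frac{e^\mu}2+\frac1\ell-O(\ell^{-2})\Big).$$
Apply Lemma 5 with $\omega=0$, $\tau_f=1$, $X=X_F$, $W_f=F\cup U$, and $T_f$ the set of all positions. Here $\theta_f=(1-\rho)^w\ge e^{-\mu}(1-\ell^{-2})$ and $e^\mu<2$. So (9) has conditional probability at most $n^{-2m\ell^2}\le\rho^u$.

Therefore $\mathrm{DFR}^{\max}\le2(n+1)n^m\ell^{13v}\rho^u$. The claim follows from $\rho^u\le e^v\rho^{\beta v}$ and $2(n+1)n^m\le e^v$. ∎

For sparse keys, the exponent in (iii) cannot be improved.

**Theorem 3.** *Fix $\alpha,\mu_0>0$. Let $p^\alpha\le v\le p^{1/9}$ and $\mu\to\mu_0$. For a fraction $1-o(1)$ of the keys and every $\mathtt{itermax}\ge2$,*
$$\mathrm{DFR}^{\max}=\begin{cases}(t/n)^{(1-e^{\mu_0}/2+o(1))v}&\text{if }\mu_0\le\ln2,\\1-o(1)&\text{if }\mu_0>\ln2.\end{cases}$$

*Proof.* See Appendix C.

For the same parameters, Theorem 1 gives $\mathrm{DFR}^*=(t/n)^{(1/2+o(1))v}$. The harmful order visits selected errors first, so that correcting them leaves the checks of a near-codeword unsatisfied. A model that tracks only the number of errors cannot see this effect.

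## 5 Conclusions

Under (1) and (2), a fast test on the key determines the DFR of the majority-threshold RIP decoder up to a factor $e^{O(v\ln\ln n)}$, outside a window of width $4v/\ln n$ around $t=v/2$. To this precision, near-codewords account for the whole failure rate.

The polylogarithmic factors are not optimized, and the results give no numerical guarantee for deployed parameters. We have not determined the exponent for $v=\Theta(\sqrt n)$, nor the worst order for constant $\mu$ and $v>p^{1/9}$. Condition (1) ends where the mean margin, about $ve^{-2\mu}$, is within a polylogarithmic factor of $\sqrt v$. We do not prove that decoding fails beyond that point.

## A Proof of Lemma 1

Split $w$ indices into blocks $I_0,\dots,I_{n_0-1}$ of size $v$, and draw independent uniform elements $a_s\in\mathbb Z_p$. Let $\mathcal D$ be the event that the elements within each block are distinct. For $v=O(\sqrt p)$ its probability is bounded away from zero, and given $\mathcal D$ the key is uniform. So it suffices to show that each condition fails on $\mathcal D$ with probability $o(1)$.

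**(C1).** Let $\mathcal G\subseteq\mathcal D$ be the event that, for all $i,j,d$ and both signs, the equation $a_s\pm a_{s'}=d$ has at most $\ell$ solutions $(s,s')\in I_i\times I_j$ with $s\ne s'$. This event implies (C1).

On $\mathcal D$, an index occurs in at most two solutions of a given equation. Thus more than $\ell$ solutions include $h=\lceil\ell/3\rceil$ disjoint ones, and
$$\Pr(\mathcal D\setminus\mathcal G)\le2n_0^2p\,(v^2/p)^h/h!=o(1).$$

**(C2).** For $\chi\ne1$ and a set $K$ of at most $v$ indices, Hoeffding's inequality gives
$$\Pr\Big(\Big|\sum_{s\in K}\chi(a_s)\Big|>\ell\sqrt v\Big)\le4e^{-\ell^2/4}.\tag{10}$$
Sum over the blocks and the characters.

From now on assume (2), so that $v^2/p\le\ell^{-10}$.

**(C4).** For $f=(j,z)$, the number $\Gamma(\{f\},\nu)$ counts the triples $(s_1,s_2,s_3)\in I_0\times I_0\times I_j$ with
$$a_{s_1}+a_{s_2}=z+a_{s_3},\qquad(0,a_{s_1})\ne f.$$
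No such triple has $s_3=s_2$. Triples with $s_3=s_1$ exist only for $f\in\nu$, and then there are $v-1$ of them.

On $\mathcal G$, an index occurs in at most $3\ell+1\le4\ell$ of the remaining triples. So more than $v/\ell^3$ of them include $h=\lceil v/(12\ell^4)\rceil$ disjoint ones. Each solves the equation with probability $1/p$. The total probability is at most
$$n(v^3/p)^h/h!\le n(12e\ell^{-6})^h=o(1).$$

**(C3).** On $\mathcal D$, the sum in (C3) is the sum of $\chi(a_{s_3}-a_{s_4})$ over the solutions of
$$a_{s_1}-a_{s_2}=a_{s_3}-a_{s_4}$$
with $s_1\ne s_3$ in $I_i$, $s_2\ne s_4$ in $I_j$, $s_1\ne s_2$ and $s_3\ne s_4$. The expected number of solutions with $s_1=s_4$ or $s_2=s_3$ is at most $2v^3/p$. By Markov's inequality, with probability $1-o(1)$ there are at most $v/\ell^4$ of them.

Let $S$ be the contribution of the solutions with four distinct indices. Colour the indices independently and uniformly with $1,2,3,4$, and let $S'$ be the part of $S$ in which each $s_h$ has colour $h$. Then $S$ is $4^4$ times the average of $S'$ over the colourings.

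Fix a colouring, and let $K_h$ be the resulting range of $s_h$. Then $S'=\sum_{s\in K_1}G(a_s)$, where
$$G(z)=\sum_{s\in K_2}r(z-a_s),\qquad r(d)=\chi(d)\,\big|\{(s,s')\in K_3\times K_4:a_s-a_{s'}=d\}\big|.$$
We expose the elements in three stages.

1. Expose colours 3 and 4. We may assume $\max|r|\le\ell$, since otherwise $\mathcal G$ fails. Then $\sum_d|r(d)|^2\le\ell v^2$. By (10), $|\sum_dr(d)|\le\ell^2v$ except with probability $8e^{-\ell^2/4}$.
2. Expose colour 2. Each $G(z)$ is a sum of independent terms bounded by $\ell$, with total variance at most $v\ell^{-9}$. Its mean $\bar G=|K_2|\sum_dr(d)/p$ has modulus at most $\ell^{-8}$. By Bernstein's inequality, $\max_z|G(z)|=O(\sqrt v\,\ell^{-4})$ except with probability $n^{-10}$.
3. Expose colour 1. The average of $G$ over $\mathbb Z_p$ is exactly $\bar G$. By Hoeffding's inequality, $|S'|=O(v\ell^{-7/2})$ except with probability $n^{-10}$.

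Since $|S'|\le v^4\le n^2$, there is a constant $C$ such that
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(|S'|-Cv\ell^{-7/2})_+\big]=O(n^{-8})$$
for every colouring. By convexity the same holds for $S$, with $4^4C$ in place of $C$. Markov's inequality and a sum over $i,j,\chi$ give (C3). ∎

## B Proof of Lemma 5

**Reduction to a centred sum.** For a set $S$ disjoint from $X$, put $\psi(S)=\theta^{-|S|}\omega^{|E'\cap S|}$. Then $\mathbb E\psi(S)=1$, and $\psi$ is multiplicative over disjoint unions. Also $|\psi(S)|\le1/\epsilon$ when $|S|\le w$.

Let $i=(f,c)$ range over the $mv$ pairs with $f\in F$ and $c\in C_f$. Put
$$S_i=(R_c\cap T_f)\setminus X,\qquad g_i=\tau_f\,\omega^{|(R_c\cap W_f)\setminus\{f\}|},\qquad\kappa_i=\theta^{|S_i|}/\theta_f.$$
The sum in the lemma equals $\sum_ig_i(\kappa_i\psi(S_i)-1)$. Since $X\supseteq X_F$, no position lies in more than $v/\ell^{11}$ of the sets $S_i$.

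Call $i$ *regular* if $|R_c\cap X|\le w/\ell^3$ and $\big||R_c\cap T_f|-w|T_f|/n\big|\le w/\ell^3$. By (3) and (5), $|X|\le n/(2\ell^3)$. So Lemma 3(a) shows that at most $8\ell^{35}m/w\le16\ell^{33}$ rows violate the first condition. As $T_f$ is balanced, each $f$ is in at most $\ell^{34}$ irregular pairs. These contribute at most $2m\ell^{34}/\epsilon\le mv/\ell^2$ in absolute value.

For regular $i$ we have $|\ln\kappa_i|\le3\rho\cdot2w/\ell^3$, and hence $|\kappa_i-1|\le2/\ell^2$. Put $\lambda_i=g_i\kappa_i$ for regular $i$ and $\lambda_i=0$ otherwise, so that $|\lambda_i|\le2$. The sum in the lemma is then within $3mv/\ell^2$ of
$$Y=\sum_i\lambda_i(\psi(S_i)-1).$$
It remains to show that $\Pr(|Y|>mv/\ell^2)\le n^{-2m\ell^2}$.

**Expanding a high moment.** Set
$$k=2\lceil m\ell^3\rceil\le3m\ell^3,\qquad q=w/\ell^4,\qquad\eta=2/\ell^3,\qquad N=2k\ell.$$
By (3), $\theta^{-2q}\le e^{6\rho q}\le1+\eta$.

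For $i=(f,c)$ let $L_i=|R_c\cap F|\ge1$, and let $Z=\sum_iL_i=mv+\Gamma(F,F)$. By (C1) and (5), $mv\le Z\le2mv$.

Writing a moment as an average over random indices is a standard device; see [11]. We weight the indices, to compensate for rows that contain many elements of $F$. Draw $i_1,\dots,i_k$ independently of each other and of $E'$, choosing $i$ with probability $L_i/Z$. Then
$$\mathbb EY^k=Z^k\,\mathbb E\prod_{j=1}^k\frac{\lambda_{i_j}(\psi(S_{i_j})-1)}{L_{i_j}}.$$

Let $O_j^-$ and $O_j^+$ be the unions of the sets $S_{i_{j'}}$ over $j'<j$ and over $j'>j$, respectively. Put $Q_j=S_{i_j}\cap(O_j^-\cup O_j^+)$. The sets $S_{i_j}\setminus Q_j$ are disjoint from each other and from all the $Q_{j'}$. Averaging over $E'$ on these sets therefore replaces each $\psi(S_{i_j})$ by $\psi(Q_j)$. Consequently,
$$\mathbb EY^k\le(2Z)^k\,\mathbb E\prod_{j=1}^k\frac{|\psi(Q_j)-1|}{L_{i_j}}.\tag{11}$$

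Let $\mathcal N$ be the event that $E'$ has at most $N$ elements in $\bigcup_jS_{i_j}$. For fixed indices, this count is binomial with mean at most $k\ell/4$. So $\mathcal N$ fails with probability at most $(e/8)^{2k\ell}\le n^{-2k}$. Each factor of the product in (11) is at most $2/\epsilon\le n$. Thus the complement of $\mathcal N$ contributes at most $n^{-k}$ to its expectation.

**Separating earlier from later indices.** For $i=(f,c)$ and a set $O$ of positions, let $\phi(i,O)$ be the largest of the following numbers that apply:

- $1$, always;
- $2/(\epsilon\eta L_i)$, if $|R_c\cap O|>q$;
- $3/(\eta L_i)$, if $|E'\cap O|\le N$ and $S_i$ meets $E'\cap O$.

On $\mathcal N$ we claim that
$$|\psi(Q_j)-1|/L_{i_j}\le\eta\,\phi(i_j,O_j^-)\,\phi(i_j,O_j^+).\tag{12}$$
If the row of $i_j$ meets $O_j^-$ or $O_j^+$ in more than $q$ positions, use $|\psi(Q_j)-1|\le2/\epsilon$. Otherwise $|Q_j|\le2q$. Then $|\psi(Q_j)-1|$ is at most $\eta$ if $E'\cap Q_j=\emptyset$, and at most $3$ if not. This proves (12).

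Now fix $E'$ and a set $O$ with $|O|\le kw$. By (5), $q\ge2w|O|/n$. So by Lemma 3(a), at most $4k\ell^{10}$ rows have $|R_c\cap O|>q$. On any one row the numbers $1/L_i$ sum to at most one. Moreover, at most $Nv/\ell^{11}$ indices fall under the third case in the definition of $\phi$. Hence, by (3),
$$\sum_i\frac{L_i}Z\phi(i,O)^2\le1+\frac{16k\ell^{10}}{\epsilon^2\eta^2Z}+\frac{9Nv}{\ell^{11}\eta^2Z}\le1+\frac{12\ell^{19}}{\epsilon^2v}+\frac{14}\ell\le2.$$

Averaging over $i_k,i_{k-1},\dots,i_1$ in turn gives $\mathbb E\prod_j\phi(i_j,O_j^-)^2\le2^k$. The opposite order gives the same bound with $O_j^+$. By (11), (12) and the Cauchy–Schwarz inequality,
$$\mathbb EY^k\le(4mv)^k\big((2\eta)^k+n^{-k}\big)\le2(16mv/\ell^3)^k.$$
Since $k$ is even, Markov's inequality yields
$$\Pr(|Y|>mv/\ell^2)\le2(16/\ell)^k\le e^{-k}\le n^{-2m\ell^2}.\qquad∎$$

## C Proof of Theorem 3

Conditions (1) and (2) hold, and $\ln(n/t)=\Theta(\ell)$. So the upper bound follows from Lemma 1 and Theorem 1(iii). We prove the lower bound.

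**The key.** Except with probability $O(w^8/p)=o(1)$, the $w$ key elements are distinct, and two sums of four key elements agree only when their multisets of summands agree. The same then holds for sums of two or three elements. In particular, $\gamma_{xy}\le1$.

Call the rows $a+a'$ with $a,a'\in A_0$ *inner*. They are exactly the rows that meet $\nu$, and row $a+a'$ meets $\nu$ only in $(0,a)$ and $(0,a')$. Let $B$ be the set of positions outside $\nu$ that lie on an inner row.

*Each position of $B$ lies on exactly one inner row.* If $(j,z)\in B$, then $z=a+a'-b$ with $b\in A_j\setminus\{a,a'\}$. Uniqueness of sums of three elements shows that $z$ determines $b$ and $\{a,a'\}$.

*Each non-inner row $c$ contains at most three positions of $B$.* Such a position is $(j,c-b')$, where $c=a+a'+b'-b$ with $b,b'\in A_j$ and $b\notin\{a,a',b'\}$. Uniqueness of sums of four elements shows that $c$ determines $b$, and hence $j$, as well as the multiset $\{a,a',b'\}$.

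**The error.** If $\mu_0>\ln2$, let $U_0=\emptyset$. Otherwise fix a small $\delta>0$ and a set $U_0\subseteq\nu$ of size $\lceil(1-e^{\mu_0}/2+\delta)v\rceil$. Given $U_0\subseteq E$, we claim that the following hold with probability $1-o(1)$.

- **(E1)** Let $T$ be any final segment of the natural order of the positions. Let $D$ satisfy $D\cap B\subseteq E$ and agree with $E\cap T$ outside $B\cup\nu$. Then $M_f(D)>0$ for every $f\notin\nu$.
- **(E2)** For each $a\in A_0$, fewer than $v/2$ elements $a'\in A_0$ satisfy both $(0,a')\notin U_0$ and $R_{a+a'}\cap B\cap E=\emptyset$.

By transfer, we may use independent errors outside $U_0$ with rate $\rho=(t-|U_0|)/(n-|U_0|)$. Here $w\rho\to\mu_0$.

For (E1), fix $f$ and $T$. For each of the at least $v-1$ non-inner rows $c$ of $f$, put $\zeta_c=-1$ if $R_c\setminus\{f\}$ meets $E\cap B$. Otherwise put $\zeta_c=(-1)^{|(R_c\cap E\cap T)\setminus\{f\}|}$. Then $M_f(D)\ge\sum_c\zeta_c-1$ for all the sets $D$ in question. The $\zeta_c$ are independent, because $\gamma_{xy}\le1$. Their means are at least $(1-2\rho)^w-6\rho$, which tends to $e^{-2\mu_0}$.

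For (E2), the count is a sum of independent indicators. Its mean is at most $(v-|U_0|)(1-\rho)^{w-2}\le(\frac12-\Omega(1))v$.

In both cases Hoeffding's inequality gives failure probability $e^{-\Omega(v)}$. This absorbs the polynomial factors from the union bound and from transfer, and proves the claim.

**The order.** Assume (E1) and (E2). Process the positions $f=(0,a)$ of $\nu\setminus E$ one at a time. Before visiting $f$, treat each of its rows $a+a'$ as follows.

- If $(0,a')$ is currently a discrepancy, visit all unvisited elements of $E\cap B$ on the row.
- Otherwise, if the row meets $E\cap B$, visit all but one of these elements.

By (E1), every visited error is corrected. By induction, every processed position of $\nu$ is a discrepancy, so in the second case the row has not been treated before. Now every row of $f$ contains exactly one discrepancy, except possibly the rows counted in (E2). Hence $M_f(D)<0$, and visiting $f$ makes it a discrepancy.

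Next, visit the remaining positions outside $\nu$ in the natural order. By (E1), this leaves $D=\nu$. Finally visit $E\cap\nu$. Nothing changes, because $M_f(\nu)=2-v<0$ for $f\in\nu$. By Lemma 2(b), decoding fails for any number of iterations.

The estimate (8) holds for any set $U_0$ of size at most $t$, so
$$\mathrm{DFR}^{\max}\ge(1-o(1))\big(t/(en)\big)^{|U_0|}.$$
This is the claim for $\mu_0>\ln2$. For $\mu_0\le\ln2$, let $\delta\to0$. ∎
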